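# The Computational Price of Latent Confounding in Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With observed confounders and a known logging policy, inverse propensity weighting evaluates a new policy at the root-$n$ rate, in any dimension, with no outcome model and constant work per unit. We determine what replaces this when the confounders are latent and their model is available through an oracle. The cost depends on the reliability $\lambda$ of the proxies and has a threshold at $1/2$. Above it, a simple algorithm gives exactly unbiased weights at constant cost per unit. Below it, no algorithm can. There, $N$ oracle calls give error $n^{-1/2}+N^{-\frac2\pi\arcsin\sqrt\lambda}$ up to logarithms, which is optimal whenever $1/\lambda$ is an integer. If one assumes only that unbiased weights of bounded variance exist, the minimax error is of order $n^{-1/2}+1/\log N$. Even with the model's source code, polynomial-time evaluation is then impossible unless $\mathsf{BQP}=\mathsf{BPP}$.

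## 1 Introduction

Inverse propensity score (IPS) weighting is the basic tool for evaluating a policy from logged data. Once the assignment mechanism is known, it requires no knowledge of how outcomes depend on the confounders, however complicated these are.

Often the confounders are seen only through noisy proxies. One can then fit a latent variable model, such as a mixture or a variational autoencoder (Louizos et al., 2017). Bennett and Kallus (2019) asked how such a model should be used once it is in hand. They treat its posterior as an oracle, argue that IPS has no analogue, and balance posterior samples over a chosen class of outcome functions. Their algorithm handles kernel classes, and they leave richer classes open.

We study their question with no class of outcome functions to choose. Weights that are unbiased for every outcome model often exist, and the real obstacle is computing them. We show that reliable proxies admit a full analogue of IPS, and we locate the reliability at which it disappears. Below this threshold we find the optimal trade-off between data and oracle calls. Under the bridge conditions of proximal causal inference, the number of calls needed grows exponentially while the sample size needed grows polynomially. The lower bounds cover all adaptive algorithms, whether or not they use weights. A final hardness theorem shows that the gap persists when the model is given explicitly.

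## 2 Problem

### 2.1 Setting and Assumptions

A unit has a latent confounder $Z\in\mathcal Z$, a proxy $X\in\mathcal X$, a treatment $T\in\{1,\dots,m\}$ with $m\ge2$, and an outcome $Y=Y(T)$. The spaces are standard Borel. We observe $n$ iid copies of $(X,T,Y)$. A known policy $\pi$ has value $\tau^\pi=\mathbb E\sum_t\pi_t(X)Y(t)$. Let $\mathcal T$ be the set of treatments that $\pi$ ever assigns. Write $\mu_t(z)=\mathbb E[Y(t)\mid Z=z]$ and $e_t(z)=\mathbb P(T=t\mid Z=z)$, and let $\varphi(\cdot\,;x,t)$ be the law of $Z$ given $X=x,T=t$.

**Assumption 1 (Latent ignorability).** For every $t$, $Y(t)\perp(X,T)\mid Z$ and $|Y(t)|\le1$.

**Assumption 2 (Overlap).** $\sum_{t\in\mathcal T}\mathbb E[1/e_t(Z)]\le\kappa^2$ for a fixed $\kappa\ge2$.

Both assumptions hold throughout. For functions of $(Z,T)$, or of $(X,T)$, put $\langle f,g\rangle=\mathbb E[1\{T\in\mathcal T\}fg]$. Define

$$Af(x,t)=\mathbb E[f(Z,T)\mid X=x,T=t],\qquad S=A^*A,\qquad r(z,t)=\frac{\mathbb E[\pi_t(X)\mid Z=z]}{e_t(z)}.$$

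The adjoint $A^*$ is conditional expectation given $(Z,T)$, and $0\preceq S\preceq I$. With $\mu(z,t)=\mu_t(z)$, we have $\tau^\pi=\langle r,\mu\rangle$, $\|r\|\le\kappa$ and $\mathbb E[Y\mid X,T]=A\mu$.

### 2.2 The Policy Evaluation Task

**Definition 1 (Oracle).** A call fixes the values of any subset of $Z,X,T$. It returns a fresh conditional draw of the remaining variables. If $Z=z$ is fixed, it also returns the propensities $e_t(z)$. If the spaces are finite, it also returns the probability of the fixed values.

The oracle thus provides the prior, the decoder and the exact posterior. Our algorithms use only draws and propensities. Our lower bounds use finite spaces, so they also cover algorithms that evaluate densities.

For a class $\mathcal M$ of models and policies, let

$$\mathcal R_{n,N}(\mathcal M)=\inf_{\hat\tau}\sup_{\mathcal M}\big(\mathbb E(\hat\tau-\tau^\pi)^2\big)^{1/2}.$$

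The infimum is over randomized algorithms that see the data and make at most $N\ge2$ adaptive calls. Other computation is free. The supremum includes the choice of spaces, so the guarantees are dimension-free, as they are for IPS.

Two operations recur. A *reconstruction* of $z$ in arm $t$ draws $X'$ given $Z=z,T=t$, and then draws $Z'\sim\varphi(\cdot\,;X',t)$. It takes two calls, and its Markov operator is $S$. A *score* of $z$ is $\pi_t(X')/e_t(z)$, with $X'$ drawn given $Z=z$ alone. It takes one call and has mean $r(z,t)$. Units with $T\notin\mathcal T$ always receive weight zero.

### 2.3 Related Work

Identification through proxies is studied by Kuroki and Pearl (2014) and Miao et al. (2018). The equation for unbiased weights appears in McCaffrey et al. (2013), and its proximal version defines the treatment bridge (Kallus et al., 2021). Range and source conditions are standard tools for root-$n$ estimation in inverse problems (Severini and Tripathi, 2012; Bennett et al., 2023). The terms of our rates that depend on $n$ are of a classical kind (Donoho, 1994). We know of no earlier bounds on the oracle cost. Bhattacharya and Sen (2025) find a different computational barrier in causal inference, caused by interference.

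Our algorithms build on three ideas. Simulation extrapolation adds noise and extrapolates back to none (Cook and Stefanski, 1994). Dhaene and Weidner (2023) remove bias with polynomials in an explicitly computed posterior predictive matrix. Algorithm 1 is a branching form of von Neumann–Ulam inversion (Forsythe and Leibler, 1950).

The closest lower bounds are in sublinear linear algebra. Andoni et al. (2019) separate diagonally dominant from positive definite systems. Montanaro and Shao (2024) obtain exponential query bounds for matrix functions by polynomial duality. Those results concern signed matrices and single coordinates. Here the operator must be a posterior, the outcomes bounded, and the propensities overlapping, and we seek exact exponents. Our combination of duality and complex interpolation comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), where a threshold of $1/2$ also occurs. Adaptive exploration of a hidden Markov tree is studied by Azarmehr et al. (2026). Theorem 4 adapts the reduction of Harrow et al. (2009), encoding signs by a symmetry of a random walk as in Janzing and Wocjan (2006).

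## 3 The Cost of Weighting

### 3.1 Feasibility of IPS-Style Unbiased Weighting

Since $\mathbb E[w(X,T)Y]=\langle A^*w,\mu\rangle$, a weight function is unbiased for every outcome model exactly when

$$A^*w=r.\tag{1}$$

Bennett and Kallus infer from their Theorem 1 that no such function exists. That inference fails in general, because the free function $\Omega_t$ in their formula can absorb the dependence on the outcome model. The following condition guarantees a solution.

**Definition 2 (Reliability).** $\mathcal M(\lambda)$ is the class with $S\succeq\lambda I$. Equivalently, within each arm in $\mathcal T$, the proxy explains at least a fraction $\lambda$ of the variance of every function of $Z$.

On $\mathcal M(\lambda)$, the function $w=AS^{-1}r$ solves (1), and $\|w\|\le\kappa/\sqrt\lambda$. So root-$n$ evaluation is statistically possible for every $\lambda>0$. Reliability also has a pointwise consequence.

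**Lemma 1.** On $\mathcal M(\lambda)$, the probability $\gamma(z,t)$ that a reconstruction of $z$ equals $z$ is at least $\lambda$ for almost every $(z,t)$ with $t\in\mathcal T$.

The proof is in Appendix A.1. Positive reliability therefore describes posteriors with atoms, as in latent class models with any number of classes. Section 3.3 covers continuous posteriors.

**Algorithm 1 (Latent IPS).** Given a unit $(X,T)$, set $W=0$ and start a stack with one draw from $\varphi(\cdot\,;X,T)$. While the stack is nonempty:

1. Let $z$ be its top entry and $d$ its height.
2. Add $(-1)^{d-1}$ times a fresh score of $z$ to $W$.
3. Draw a reconstruction $z'$ of $z$. If $z'=z$, pop $z$. Otherwise push $z'$.

Return $W$.

**Theorem 1.** On $\mathcal M(\lambda)$ with $\lambda>1/2$, Algorithm 1 makes at most $1+3/(2\lambda-1)$ calls in expectation. For every outcome model,

$$\mathbb E[WY]=\tau^\pi,\qquad\mathbb E W^2\le C\kappa^2/(2\lambda-1)^3,$$

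where $C$ is an absolute constant.

The proof is in Appendix A.2. Independent runs make $n^{-1}\sum_iW_iY_i$ an iid average, so it is unbiased and asymptotically normal. There is nothing to tune, and when $X=Z$ the algorithm is ordinary IPS.

### 3.2 An Arcsine Law Below the Threshold

Let $\theta(\lambda)=\frac2\pi\arcsin\sqrt\lambda$, so that $\theta(1/2)=1/2$.

**Theorem 2.**

(a) For $0<\lambda\le1/2$,
$$\mathcal R_{n,N}(\mathcal M(\lambda))\le C_{\lambda,\kappa}\big(n^{-1/2}+N^{-\theta(\lambda)}\log^6N\big).$$

(b) For $\lambda=1/L$ with $L\ge2$ an integer, and an absolute constant $c>0$,
$$\mathcal R_{n,N}(\mathcal M(\lambda))\ge c\Big(n^{-1/2}+N^{-\theta(\lambda)}\big/\sqrt{\log(LN)}\Big).$$

(c) For every $\lambda<1/2$ there is $\theta'<1/2$ such that, for all $n$ and $N$,
$$\mathcal R_{n,N}(\mathcal M(\lambda))\ge cN^{-\theta'}\big/\sqrt{\log N}.$$

In (b) and (c), an error of the stated size occurs with probability at least $1/4$.

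The proof is in Appendix A.6. For $\lambda=1/L$, root-$n$ evaluation takes $N=n^{1/(2\theta(\lambda))+o(1)}$ calls. This is about $n^{3/2}$ at $\lambda=1/4$ and $n^{2.44}$ at $\lambda=1/10$. For other $\lambda$, nesting of the classes places the optimal exponent between $\theta(\lambda)$ and $\theta(1/\lfloor1/\lambda\rfloor)$.

Part (c) shows that the threshold in Theorem 1 is sharp. Unbiased weights with uniformly bounded second moment and expected cost would give error $O(N^{-1/2})$ with probability $0.9$, by averaging and Markov's inequality. No such weights exist on $\mathcal M(\lambda)$ for any $\lambda<1/2$.

### 3.3 Minimax Rates Under Bridge Conditions

**Definition 3 (Source class).** For $\alpha,\beta\ge0$, $\mathcal B(\alpha,\beta)$ is the class with $\mu=S^{\alpha/2}\mu_0$ and $r=S^{\beta/2}r_0$ for some $\|\mu_0\|,\|r_0\|\le\kappa$.

Taking $\alpha=0$ leaves the outcomes unrestricted. By polar decomposition, $\beta=1$ says exactly that (1) has a solution with $\|w\|\le\kappa$. Similarly, $\alpha=1$ says that $\mu$ has an outcome bridge of norm at most $\kappa$.

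**Theorem 3.** If $\alpha+\beta>0$, then up to constants depending on $\alpha,\beta,\kappa$,

$$\mathcal R_{n,N}(\mathcal B(\alpha,\beta))\asymp n^{-\frac12\min\left\{1,\frac{\alpha+\beta}{\alpha+1}\right\}}+(\log N)^{-(\alpha+\beta)}.$$

The proof is in Appendix A.7. On $\mathcal B(0,1)$, accuracy $\epsilon$ takes $\Theta(\epsilon^{-2})$ logged units and $\exp\Theta(1/\epsilon)$ calls. With both bridges it still takes $\exp\Theta(\epsilon^{-1/2})$ calls. Additional data cannot replace these calls.

### 3.4 Hardness with an Explicit Model

Call a model *explicit* if $Z$ and $X$ are bit strings and it is given by Boolean circuits that do two things. They sample $Z$, and on input $z$ or $x$ they list every triple $(z,x,t)$ of positive probability containing it, with its probability. Recall that $\mathsf{BQP}$ and $\mathsf{BPP}$ denote bounded-error quantum and classical polynomial time.

**Theorem 4.** Suppose a randomized algorithm receives an explicit model, an accuracy $\epsilon$ and access to logged data, and runs in time polynomial in the description length and $1/\epsilon$. Suppose that on $\mathcal B(0,1)$ it estimates the value of the policy $\pi_1\equiv1$ within $\epsilon$ with probability at least $3/4$. Then $\mathsf{BQP}=\mathsf{BPP}$.

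The proof is in Appendix A.8. By Shor (1997), such an algorithm would factor integers in randomized polynomial time.

## 4 Algorithms for Optimal Weighting

Repeated reconstruction from a logged unit gives unbiased estimates of $\langle S^kr,\mu\rangle$ for $k\ge1$. The policy value is the missing term $k=0$, which we reach by extrapolation. Let $P$ be a Markov operator that keeps $T$ fixed and preserves the law of $(Z,T)$. For a polynomial $p(q)=\sum_{k\le K}c_kq^k$, write $\|p\|_1=\sum_k|c_k|$.

**Algorithm 2 (Chain extrapolation).** Set all $W_i=0$ and repeat the following $B$ times.

1. Pick a unit $i$ uniformly and draw $Z_0\sim\varphi(\cdot\,;X_i,T_i)$.
2. Run $P$ to obtain $Z_1,\dots,Z_K$, and draw a score $R_k$ of each $Z_k$.
3. Add $(n/B)\sum_kc_kR_k$ to $W_i$.

Return $\hat\tau=n^{-1}\sum_iW_iY_i$, clipped to $[-1,1]$.

**Lemma 2.** Algorithm 2 satisfies

$$\mathbb E(\hat\tau-\tau^\pi)^2\le\big\langle(I-Sp(P))r,\mu\big\rangle^2+\frac{\|Ap(P)r\|^2}{n}+\frac{\kappa^2\|p\|_1^2}{B}.$$

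The proof is in Appendix A.3. The first two terms are the familiar imbalance and variance, and the third is the cost of simulation. For Theorem 3 we take $P=S$. For Theorem 2 we first remove the returns guaranteed by Lemma 1, taking $P=(S-hI)/(1-h)$ with $h$ just below $\lambda$.

## 5 Hard Instances

The hard instances have two treatments, $\pi_1\equiv1$, $T\perp X\mid Z$, and propensities in $[1/3,2/3]$. A proxy narrows the confounder down to a list of $L$ candidates, each carrying a hidden Gaussian vector. The outcome depends on one linear form $U$ of this vector, and the propensity on another form $V$.

We make $U$ and $V$ correlated, which creates confounding. We also make the average of $U$ over a list almost uncorrelated with $V$ at every candidate that an algorithm can reach. The next lemma supplies the coefficients.

**Lemma 3.** Let $0<h\le1/2$ and $\Lambda=\log(1/\delta)\ge2$. There are $K\le\Lambda^2+3$ points $q_j\in[0,1-1/\Lambda]$ and reals $\nu_j$ with $\sum_j|\nu_j|\le1$ such that

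$$\Big|\sum_j\nu_j\big(h+(1-h)q_j\big)q_j^k\Big|\le\delta\quad\text{for all }k\ge0,\qquad\bar\nu:=\sum_j\nu_j\ge\frac{\delta^{2\theta(h)}}{2e}.$$

The proof is in Appendix A.4.

**Gaussian lists.** Fix $L\ge2$, a probability vector $a\in\mathbb R^L$, and a correlation matrix $H\succeq I/4$ with off-diagonal entries in $[0,1/2]$. Require $Ha=h\mathbf1$ for some $h\le1/2$. Fix $s,\zeta\in(0,1]$ and apply Lemma 3 with $\delta=s/(8\sqrt{LN})$. Put

$$G_0=I,\qquad G_j=q_j\mathbf1\mathbf1^\top+(1-q_j)H\quad(1\le j\le K).$$

A *Gaussian list* consists of vectors $\xi_l=(\xi_l^0,\dots,\xi_l^K)$, $l\le L$, where $(\xi_1^j,\dots,\xi_L^j)\sim\mathcal N(0,G_j)$ independently over $j$. Define

$$U(\xi)=\sum_{j\ge1}\operatorname{sgn}(\nu_j)\sqrt{|\nu_j|}\,\xi^j,\qquad V(\xi)=s\xi^0+\sum_{j\ge1}\sqrt{|\nu_j|}\,\xi^j,\qquad\bar U=\sum_la_lU(\xi_l).$$

For a single member, $\operatorname{Var}U\le1$, $\operatorname{Var}V\le2$ and $\operatorname{Cov}(U,V)=\bar\nu$.

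**Finite models.** Let $D$ be a power of two. Cut each coordinate into $D$ intervals of equal normal probability, and let $\hat\xi$ replace each coordinate by the median of its interval. A latent value $z$ consists of $\hat\xi$ and an independent uniform tag in $\{1,\dots,D\}$. A Gaussian list thereby gives a list $(z_1,\dots,z_L)$ with uniform marginals on $\mathcal Z$.

Split each possible list into copies of mass $p_0=|\mathcal Z|^{-L-2}$ and at most one lighter *remainder* copy. These copies form $\mathcal X$. The splitting keeps density evaluations from revealing the hidden vectors.

Let $\mathbb P(T=1)=1/2$. Given $T=1$, draw $X$ according to these masses, and let $Z$ be its $l$th member with probability $a_l$. Set

$$\mathbb P(z,x,T=2)=(1+\psi(z))\,\mathbb P(z,x,T=1),\qquad\psi(z)=\tfrac12\sin\big(\zeta[V(\hat\xi)]\big).$$

Here $[\cdot]$ rounds to the nearest multiple of $D^{-1/4}$, with ties toward zero. By symmetry $\psi$ has mean zero, so this is a probability law, and $r(z,1)=1/e_1(z)=2+\psi(z)$.

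A *link* is an odd 1-Lipschitz function bounded by $1/2$. Given a link $M$, let $Y(2)=0$ and let $Y(1)\in\{-1,1\}$ have conditional mean $\pm M(U(\hat\xi))$. The two signs give two models with the same oracle.

**Lemma 4.** Suppose that some link $F$ satisfies

$$\mathbb E\Big|\sum_la_lM(U(\xi_l))-F(\bar U)\Big|\le\frac1{16N},\tag{2}$$

and that $\log D\ge C\Lambda^2\log(n/\delta)$ for a large absolute constant $C$. Then both models lie in $\mathcal M(\|a\|_2^2)$. For every algorithm, there are a sign and a renaming of $\mathcal Z$ and $\mathcal X$ such that, with probability at least $1/4$,

$$|\hat\tau-\tau^\pi|\ge\tfrac14\mathbb E[M(U)\sin(\zeta V)]-\delta^8.$$

The proof is in Appendix A.5. In Theorem 2(b), the resulting variables need only $O(L\log^5(nLN))$ bits.

## 6 Conclusion

A correct latent model supports a dimension-free analogue of IPS at reliability above $1/2$, and does not below $1/2$. Under bridge conditions alone, evaluation can be statistically easy and computationally intractable. Further structure, such as the kernel classes of Bennett and Kallus, is therefore needed for computation even where identification does not need it.

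Our bounds are worst-case and assume an exact oracle. The exact exponent for noninteger $1/\lambda$ remains open, as do the logarithmic factors in Theorem 2.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $Z'$ be a reconstruction of $Z$, and let $E\subseteq\mathcal Z\times\mathcal T$ be measurable. Take refining finite partitions of $E$ that separate points. The probability that $(Z,T)$ and $(Z',T)$ lie in a common cell is

$$\sum_{\text{cells }E'}\langle1_{E'},S1_{E'}\rangle\ge\lambda\,\mathbb P((Z,T)\in E).$$

Along the partitions, this probability decreases to $\mathbb E[1_E(Z,T)\gamma(Z,T)]$. Since $E$ is arbitrary, $\gamma\ge\lambda$ almost everywhere. ∎

### A.2 Proof of Theorem 1

Every visited state has a law absolutely continuous with respect to that of $(Z,T)$, so Lemma 1 applies to it. In each round the height falls by one with probability at least $\lambda$, and otherwise rises by one. Optional stopping bounds the expected number of rounds by $1/(2\lambda-1)$. Each round takes three calls.

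An entry $z$ is on top for $J+1$ rounds and pushes $J$ iid children. Here $J$ is geometric with mean $(1-\gamma)/\gamma\le\varrho:=(1-\lambda)/\lambda<1$. The mean offspring operator is $Q=\gamma^{-1}S-I$. It is a nonnegative kernel, it is symmetric for the measure $\gamma\,d\mathbb P$, and $Q1\le\varrho$. Hence its norm is at most $\varrho$ on both $L^1$ and $L^2$ of that measure. These norms are within a factor two of the unweighted ones.

Let $f_d$ and $v_d$ be the first and second moments, given the initial entry, of the unsigned sum of scores collected at heights at most $d$. Scores lie in $[0,1/e_t(z)]$, and $\mathbb E J(J-1)=2(\mathbb EJ)^2$. Therefore $f_0=v_0=0$ and

$$f_{d+1}=r/\gamma+Qf_d,\qquad v_{d+1}\le6e_t^{-2}+8e_t^{-1}Qf_d+2(Qf_d)^2+Qv_d.$$

Assumption 2 gives $\|f_d\|_{L^2}\le C\kappa/(1-\varrho)$ and then $\|v_d\|_{L^1}\le C\kappa^2/(1-\varrho)^3$. Monotone convergence yields the bound on $\mathbb EW^2$.

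The mean $f$ of the signed sum is thus well defined, and $f=r/\gamma-Qf$. This says $Sf=r$. Given $(X,T)$, the weight has mean $Af$ and is independent of $Y$. Hence $\mathbb E[WY]=\langle Af,A\mu\rangle=\langle r,\mu\rangle$. ∎

### A.3 Proof of Lemma 2

Clipping cannot increase the error, so we ignore it. Given the data, $\hat\tau$ is an average of $B$ iid terms with mean $n^{-1}\sum_iw(X_i,T_i)Y_i$, where $w=Ap(P)r$. This mean has expectation $\langle Sp(P)r,\mu\rangle$ and variance at most $\|w\|^2/n$.

By stationarity, $\mathbb E[1\{T\in\mathcal T\}R_k^2]\le\kappa^2$ for each $k$. Minkowski's inequality then bounds the expected conditional variance by $\kappa^2\|p\|_1^2/B$. ∎

### A.4 Proof of Lemma 3

Put $\vartheta=1-1/\Lambda$ and $K_0=\lceil\Lambda^2\rceil$. The constraints with $k\ge K_0$ hold automatically, because $\vartheta^k\le\delta$. Maximize the total mass of a signed measure on $[0,\vartheta]$ of total variation at most one, subject to the other constraints. By Carathéodory's theorem, some maximizer has at most $K_0+2$ atoms. By the minimax theorem, the maximum equals $\inf_p\Delta(p)$ over polynomials of degree below $K_0$, where

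$$\Delta(p)=\max_{[0,\vartheta]}|g|+\delta\|p\|_1,\qquad g(q)=1-\big(h+(1-h)q\big)p(q).$$

Fix $p$ and put $\rho=h/(1-h)$, so that $g(-\rho)=1$. Since $|g(0)|\ge1-\|p\|_1$, we have $\Delta\ge\delta$. Hence $|g|\le1+\|p\|_1\le2\Delta/\delta$ on the closed unit disc.

On the strip $0\le\operatorname{Im}u\le\pi/4$ we have $|\tanh u|\le1$. The analytic function $g(\vartheta\tanh^2u)$ is therefore bounded by $2\Delta/\delta$ on the strip, and by $\Delta$ on the real axis. Put $\omega=\frac4\pi\arctan\sqrt{\rho/\vartheta}$. If $\omega\le1$, the function equals one at $u=i\pi\omega/4$, and Hadamard's three-lines theorem gives

$$1\le\Delta^{1-\omega}(2\Delta/\delta)^\omega.$$

Thus $\Delta\ge\delta^\omega/2$. If $\omega>1$, the same bound follows from $\Delta\ge\delta$.

Finally, $\arctan\sqrt\rho=\arcsin\sqrt h$, and the derivative of $\arctan\sqrt x$ with respect to $\log x$ is at most $1/4$. So $\omega\le2\theta(h)+1/\Lambda$, and $\delta^\omega\ge\delta^{2\theta(h)}/e$. ∎

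### A.5 Proof of Lemma 4

**Reliability and value.** Let $f$ be a function on $\mathcal Z$. Average it over the tag, and let $f_{\mathbf k}$ be the coefficients of the result in the orthonormal Hermite basis. For $l\ne l'$, Mehler's formula gives

$$\mathbb Ef(z_l)f(z_{l'})=\sum_{\mathbf k}f_{\mathbf k}^2\prod_j(G_j)_{ll'}^{k_j}\ge0.$$

Therefore $\mathbb E(\sum_la_lf(z_l))^2\ge\|a\|_2^2\,\mathbb Ef(z_1)^2$, which is the reliability claim.

Call $\xi$ *central* if all its coordinates are at most $\frac12\sqrt{\log D}$ in absolute value. The cell of a central point has sides at most $D^{-1/2}$. A standard normal vector fails to be central with probability $O(KD^{-1/8})$. Since $\mu_1$ has mean zero under the uniform law,

$$\tau^\pi=\tfrac12\mathbb E_{\rm unif}[\psi\mu_1]=\pm\Big(\tfrac14\mathbb E[M(U)\sin(\zeta V)]+O(KD^{-1/8})\Big).$$

The error term is at most $\delta^8$ by the choice of $D$.

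Rename $\mathcal Z$ and $\mathcal X$ by independent uniform permutations. It suffices to show that the algorithm's transcripts under the two signs are within $1/2$ in total variation. The sign of $\hat\tau$ is then wrong with average probability at least $1/4$, and some fixed sign and renaming attain this probability.

**Step 1: reduction to a forest.** We give the algorithm extra information. Whenever a call mentions or returns a proxy, we *open* it, disclosing the names, positions and $\psi$-values of its members. We also disclose $\psi$ at every latent value mentioned.

Generate the permutations lazily. An element receives a uniform unused name when it first needs one. An unused name in a call resolves to a uniform unnamed element. New elements then arise in three ways:

- as logged proxies;
- from calls that use a new name, or that fix neither $Z$ nor $X$;
- from calls that fix $Z=z$ but not $X$, which put $z$ in position $l$ with probability $a_l$ and draw the other members conditionally.

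At most $L(n+2N)$ members arise. Couple the draws of unnamed elements with unrestricted uniform draws, so that all new tags are independent and uniform. This coupling fails only if a tag repeats. The remainder copies have total mass at most $|\mathcal Z|^{-2}$, so each draw hits one with probability $O(1/D)$, even given $Z=z$. Outside an event of probability $O(L^2(n+N)^2/D)$, no tag repeats and no remainder appears.

The lists then form a forest, in which lists are joined through shared members. All answers can be generated from the disclosed information. Indeed, $\mathbb P(z,T=1)=1/(2|\mathcal Z|)$, and $\mathbb P(z,x,T=1)$ equals $p_0a_l/2$ if $z$ is the $l$th member of $x$ and zero otherwise. The probabilities for $T=2$ follow from $\psi$.

The law of the pairs $(T_i,Y_i)$ does not depend on the sign, so we condition on them. Trees that contain no treated logged proxy are independent of the sign and of the other trees, so the algorithm can simulate them itself. What remains is a game with at most $N$ adaptive moves of two kinds:

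- *Open a root*, for a treated unit $i$. Its list has density $1\pm Y_i\sum_la_lM(U(\hat\xi_l))$ relative to the untilted list law.
- *Extend a member*, placing it in a new list whose other members are drawn conditionally.

Each move discloses $\psi$ at the new members.

**Step 2: removing the quantization.** Consider the same game with Gaussian lists and root density $1\pm Y_i\sum_la_lM(U(\xi_l))$, in which $V(\xi)$ is disclosed exactly. We couple the two games so that their cells agree.

In an extension, each new coordinate is at most $1-1/(2\Lambda)$ times the old one in absolute value, plus a centered normal innovation of variance at most one. Suppose all innovations and root coordinates are at most $\sqrt{\log D}/(4\Lambda)$ in absolute value. Then all members are central, by induction. The root densities are at most $3/2$, so this event fails with probability $O(NLK\,D^{-1/(32\Lambda^2)})$.

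A root can be coupled with failure probability $O(KD^{-1/8})$. A discrete extension amounts to redrawing $\xi$ within its cell and then making a Gaussian extension. Since $G_j\succeq I/(4\Lambda)$, the Gaussian extensions from two points $\xi,\tilde\xi$ of a central cell have KL divergence

$$\tfrac12\sum_j(\xi^j-\tilde\xi^j)^2\big((G_j^{-1})_{ll}-1\big)\le2\Lambda(K+1)/D.$$

By Pinsker's inequality, an extension can be coupled with failure probability $O(\sqrt{\Lambda K/D})$.

Finally, $|V(\xi)-V(\hat\xi)|=O(\sqrt{K/D})$ at central points. Each $V(\xi)$ contains a fresh $\mathcal N(0,s^2)$ term. It therefore falls this close to a rounding boundary with probability $O(\sqrt{K/D}\,(D^{1/4}+1/s))$. Otherwise $V(\xi)$ determines $\psi$.

Since $LN\le\delta^{-2}$, the choice of $D$ makes the failure probabilities of Steps 1 and 2 sum to at most $1/16$ under each sign. By (2), replacing the root densities with $1\pm Y_iF(\bar U_i)$ costs at most a further $1/32$ under each sign. Call the resulting transcript laws $\mathbb P_\pm$, and let $\mathbb P_0$ be the law with untilted roots.

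**Step 3: the information in a Gaussian forest.** Take any member $\xi$ of the tree with root $i$. We have $G_ja=(h+(1-h)q_j)\mathbf1$. By the Markov property along the path from the root,

$$\operatorname{Cov}_0(\bar U_i,V(\xi))=\sum_j\nu_j\big(h+(1-h)q_j\big)\prod_{\text{steps }l\to l'}\big(H_{ll'}+(1-H_{ll'})q_j\big).$$

The product is a convex combination of powers of $q_j$, with coefficients independent of $j$. Lemma 3 therefore bounds this covariance by $\delta$ in absolute value.

For the realized shape of tree $i$, let $c_i$ be the vector of these covariances, and let $\Sigma_i$ be the covariance matrix of its $V$-values. Coordinate zero is independent across members, so $\Sigma_i\succeq s^2I$.

The algorithm's choices depend only on disclosed values, so they cancel when we condition on the transcript. Under $\mathbb P_0$ and given the transcript, the $\bar U_i$ are thus independent normals, with some means $m_i$ and with variances $\operatorname{Var}\bar U-c_i^\top\Sigma_i^{-1}c_i$. The decision to open a root precedes its draw. The law of total variance therefore gives, summing over opened roots,

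$$\mathbb E_0\sum_im_i^2=\mathbb E_0\sum_ic_i^\top\Sigma_i^{-1}c_i\le\frac{LN\delta^2}{s^2}=\frac1{64}.$$

Let $f_i$ be the conditional mean of $F(\bar U_i)$. Because $F$ is a link, $|f_i|\le\min(|m_i|,1/2)$. The likelihood ratios are $d\mathbb P_\pm/d\mathbb P_0=\prod_i(1\pm Y_if_i)$. Hence

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_+)+\mathrm{KL}(\mathbb P_0\|\mathbb P_-)=-\mathbb E_0\sum_i\log(1-f_i^2)\le\frac43\cdot\frac1{64}=\frac1{48}.$$

Pinsker's inequality gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le48^{-1/2}$. Adding the coupling errors gives $48^{-1/2}+1/8+1/16<1/2$. ∎

### A.6 Proof of Theorem 2

**Part (a).** We may assume that $N$ is large. Put

$$\Lambda=\log N,\quad b=\lceil2\Lambda^3\rceil,\quad b_0=\lfloor(\lambda-1/\Lambda)b\rfloor,\quad h=b_0/b.$$

By Lemma 1, $P=(S-hI)/(1-h)$ is Markov. Its spectrum lies in $[0,1]$.

To simulate a step from $z$, draw $b$ reconstructions $z_1,\dots,z_b$, delete $b_0$ copies of $z$, and pick uniformly from the rest. If there are too few copies, stay at $z$. By Hoeffding's inequality this happens with probability at most $N^{-4}$. Otherwise we sample from $(\sum_i\delta_{z_i}-b_0\delta_z)/(b-b_0)$. This signed measure always has total variation at most three, and its expectation is $P(z,\cdot)$. Each step is therefore within $O(N^{-4})$ of $P$. Since the output is clipped, the total effect on the mean squared error is $O(N^{-3})$.

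Now define

$$\Phi(q)=\cos\Big(\frac{2\Lambda}\pi\operatorname{artanh}\sqrt q\Big).$$

This function is analytic on the unit disc, being even in $\sqrt q$. There $|\operatorname{Im}\operatorname{artanh}\sqrt q|<\pi/4$, so $|\Phi|\le\sqrt N$. Also $|\Phi|\le1$ on $[0,1)$, and $\Phi(-x)=\cosh(\frac{2\Lambda}\pi\arctan\sqrt x)$ for $0\le x<1$.

Put $\vartheta=1-1/\Lambda$, and let $\Phi_K$ be the Taylor polynomial of $\Phi(\vartheta q)$ of degree $K=\lceil\Lambda^2\rceil$. Cauchy's estimates bound the $k$th Taylor coefficient by $\sqrt N\vartheta^k$. So $\|\Phi_K\|_1\le\Lambda\sqrt N$, and the truncation error on the closed disc is at most $\Lambda/\sqrt N\le1/4$.

Let $\rho=h/(1-h)$. Since $\vartheta\rho=\lambda/(1-\lambda)-O(1/\Lambda)$, we have $\Gamma:=\Phi_K(-\rho)\gtrsim N^{\theta(\lambda)}$. Take the polynomial

$$p(q)=\frac{1-\Phi_K(q)/\Gamma}{h+(1-h)q}.$$

Then $I-Sp(P)=\Phi_K(P)/\Gamma$ has norm at most $2/\Gamma$. It follows that $\|Ap(P)r\|\lesssim\kappa/\sqrt\lambda$. Each polynomial $(q^k-(-\rho)^k)/(q+\rho)$ has coefficient norm at most $k$, so $\|p\|_1\lesssim\Lambda^3\sqrt N/\Gamma$.

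A chain takes $O(Kb)=O(\Lambda^5)$ calls, which allows $B\asymp N/\Lambda^5$. Lemma 2 bounds the root mean squared error by a constant times $n^{-1/2}+\Lambda^{11/2}/\Gamma$.

**Parts (b) and (c).** For the term $n^{-1/2}$, take $Z$ constant, $T$ a fair coin, and $Y(1)\in\{-1,1\}$ with mean $\pm1/(4\sqrt n)$. The two data laws are within $1/2$ in total variation, by Pinsker's inequality.

For the other term, apply Lemma 4 with $s=\zeta=1$. Let both $M(x)$ and $F(x)$ be $x/(8\sqrt\Lambda)$ clipped to $[-1/2,1/2]$. For a centered normal of variance at most one, clipping changes this function by at most $\delta^8/(8\sqrt\Lambda)$ in $L^1$. Hence (2) holds. Gaussian integration by parts gives

$$\mathbb E[U\sin V]=\bar\nu\,e^{-\operatorname{Var}(V)/2}\ge\bar\nu/e.$$

By Lemmas 3 and 4, the error is at least $c(LN)^{-\theta(h)}/\sqrt{\log(LN)}$ with probability at least $1/4$.

For (b), take $a$ uniform and $H=I$. Then $h=\|a\|_2^2=1/L$. The factor $L^{-\theta(1/L)}\ge L^{-1/\sqrt L}$ is bounded below by an absolute constant.

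For (c), nesting of the classes lets us assume $\lambda\ge1/3$. Put $\eta=1/2-\lambda$, $L=3$, and

$$a=\Big(\frac{1-\eta}2,\frac{1-\eta}2,\eta\Big),\qquad H_{12}=0,\qquad H_{13}=H_{23}=\frac{1-3\eta}{2-4\eta}.$$

The least eigenvalue of $H$ is at least $1-1/\sqrt2>1/4$. Direct calculation gives $\|a\|_2^2=\lambda+3\eta^2/2$ and $Ha=h\mathbf1$, where $h=\frac12-\frac{\eta^2}{2-4\eta}$. Take $\theta'=\theta(h)<1/2$. ∎

### A.7 Proof of Theorem 3

The risk is at most one and is nonincreasing in $N$, so we may assume that $N$ is large.

**Upper bound.** Fix an integer $j\ge(\alpha+\beta)/2$. For odd $k$, let $\mathsf T_k$ be the Chebyshev polynomial, and put

$$g(q)=\Big(\frac{\mathsf T_k(\sqrt q)}{k\sqrt q}\Big)^{2j},\qquad p(q)=\frac{1-g(q)}q.$$

Both are polynomials, since $\mathsf T_k$ is odd and $g(0)=1$. The Chebyshev recurrence gives $\|p\|_1\le3^{2jk}$.

On $[0,1]$ we have $0\le g(q)\le\min\{1,(k^2q)^{-j}\}$, because $|\mathsf T_k(x)|=|\sin(k\arcsin x)|$. Markov's polynomial inequality gives $1-g(q)\lesssim\min\{1,k^2q\}$. By the spectral theorem,

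$$|\langle g(S)r,\mu\rangle|\le\kappa^2k^{-(\alpha+\beta)},\qquad\|Ap(S)r\|\le\kappa\sup_{0<q\le1}q^{(\beta-1)/2}(1-g(q))\lesssim k^{(1-\beta)_+}.$$

Use Algorithm 2 with $P=S$ and $B\asymp N/k$. Choose the largest odd $k$ with $3^{2jk}\le N^{1/4}$, requiring also $k\le n^{1/(2\alpha+2)}$ if $\beta<1$. The simulation term in Lemma 2 is $O(N^{-1/2}\log N)$, and the other two terms give the stated rate.

**Lower bound in $n$.** The first construction in A.6(b) gives $n^{-1/2}$. For the other rate, put $\sigma=n^{-1/(2\alpha+2)}$ and $\mathbb P(T=1)=1/2$. Given $T=1$, let $Z$ and $X$ be uniform signs with correlation $\sigma$. Define the second arm as in Section 5, with $\psi(z)=\sigma^\beta z/2$. Let $Y(1)\in\{-1,1\}$ have mean $\pm\sigma^\alpha z/4$.

The function $z$ is an eigenfunction of $S$ with eigenvalue $\sigma^2$, so both models lie in $\mathcal B(\alpha,\beta)$. They share an oracle, and their values are $\pm\sigma^{\alpha+\beta}/16$. Their data laws have KL divergence at most $n\sigma^{2\alpha+2}/8=1/8$. The two-point bound gives the claim.

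**Lower bound in $N$.** In Section 5, take $L=(16N)^2$, $a$ uniform and $s=L^{-\beta/2}$, so that $\Lambda\asymp\log N$. With $\sigma=1/\Lambda$, take

$$H=\sigma^2\mathbf1\mathbf1^\top+(1-\sigma^2)I,\qquad\zeta=\sigma^\beta,\qquad M(x)=\tfrac12\sin(\sigma^\alpha x).$$

For large $N$ we have $h\le\sigma^2+1/L\le2\sigma^2$. Since $\theta(h)\le\sqrt h$, Lemma 3 gives $\bar\nu\ge e^{-2\sqrt2}/(2e)$.

The $U(\xi_l)$ are equicorrelated. We can thus write $U(\xi_l)=U_*+\varepsilon_l$, where the $\varepsilon_l$ are iid centered normals of variance at most one, independent of $U_*$. Put $F(x)=\mathbb EM(x+\varepsilon_1)$. Both $L^{-1}\sum_lM(U(\xi_l))$ and $F(\bar U)$ are within $1/(2\sqrt L)$ of $F(U_*)$ in $L^1$, so (2) holds. Moreover,

$$\mathbb E[M(U)\sin(\zeta V)]\ge\tfrac12e^{-3/2}\sinh(\sigma^{\alpha+\beta}\bar\nu)\gtrsim(\log N)^{-(\alpha+\beta)}.$$

Lemma 4 gives the bound, once we check the source conditions.

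Let $S_\infty$ be the reconstruction operator for unquantized Gaussian lists. Its eigenvalue on the Hermite polynomial of multi-index $\mathbf k$ is

$$\frac1L+\Big(1-\frac1L\Big)\prod_j(G_j)_{12}^{k_j}\ \ge\ L^{-k_0}\sigma^{2(k_1+\dots+k_K)}.$$

The squared Hermite coefficients of $\sin(c\cdot\xi)$ are at most $\prod_jc_j^{2k_j}/k_j!$, and they vanish in even total degree. In the standard Gaussian $L^2$ norm, it follows that

$$\big\|S_\infty^{-\beta/2}\tfrac12\sin(\zeta V)\big\|^2\le\tfrac14\sinh2<1,\qquad\big\|S_\infty^{-\alpha/2}M(U)\big\|^2\le\tfrac14\sinh1<1.$$

On functions of $\hat\xi$, the operator of the finite model is $\Pi_DS_\infty\Pi_D$, where $\Pi_D$ is conditional expectation given the cell. As $D\to\infty$, $\Pi_D\to I$ strongly, and $\psi$ and $\mu_1$ converge in $L^2$ to their Gaussian versions. All these operators have spectrum in $[1/L,1]$ on their domains, where negative powers are uniform limits of polynomials. The two strict inequalities therefore persist for large $D$.

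Since $r=2+\psi$ and $\psi$ is orthogonal to constants, we obtain $\|r_0\|^2\le5/2$ and $\|\mu_0\|^2\le1/2$. Both models lie in $\mathcal B(\alpha,\beta)$. ∎

### A.8 Proof of Theorem 4

**The circuit.** Every language in $\mathsf{BQP}$ is decided by uniform polynomial-size circuits of Hadamard and Toffoli gates on basis inputs (Shi, 2003; Aharonov, 2003). Run such a circuit, copy its output bit, and run it backward. The acceptance probability then becomes a single amplitude. Pair every Hadamard gate with a Hadamard gate on one spare qubit. Their number is even, so that qubit is restored.

After padding, we have $\ell$ qubits, with $\ell$ a power of two, and gates $O_1,\dots,O_{\ell-1}$. Write $\mathbf1_y$ for a basis vector, and put $\phi_k=O_k\cdots O_1\mathbf1_{y_{\rm in}}$. We must decide whether $\phi_{\ell-1}(y_{\rm out})\ge2/3$ or $\phi_{\ell-1}(y_{\rm out})\le1/3$.

Put $O_0=0$. A *signed Pauli matrix* acts on $\omega\in\mathbb R^{\mathbb F_2^\ell}$ by $(E\omega)(y)=\pm(-1)^{c\cdot y}\omega(y+c')$. Every $O_k$ can be written as $\frac14\sum_{i=1}^{12}E_{k,i}$ with such matrices. Indeed, the paired Hadamard gate is $\frac12(\sigma_x+\sigma_z)^{\otimes2}$, and the Toffoli gate is $I-\frac14(I-\sigma_z)^{\otimes2}\otimes(I-\sigma_x)$. Shorter sums are padded with $I-I$.

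**The model.** Fix a constant $d\ge1$. Let $\Omega$ be the set of sign vectors $\omega(y)=(-1)^{f(y)}$, where $f$ is a polynomial over $\mathbb F_2$ of degree at most $d$. We store $\omega$ by the coefficients of $f$. Signed Pauli matrices permute $\Omega$ and act affinely on these coefficients.

Let $\mathcal Z=\mathcal X=\mathbb Z_\ell\times\Omega$ and $\mathbb P(T=1)=1/2$. Given $T=1$, let $X=(k,\omega)$ be uniform. Set $Z=X$ with probability $1/4$, and set $Z=(k-1,-E_{k,i}^\top\omega)$ with probability $1/16$ for each $i$. Each of these maps is a permutation, so $Z$ is uniform given $T=1$. Define the second arm as in Section 5, with

$$\psi(k,\omega)=\tfrac14\,1\{k=\ell-1\}\,\omega(y_{\rm out}).$$

To sample $Z$ in that arm, draw $(k,\omega)$ uniformly and, if $\psi<0$, negate $\omega$ with probability $1/4$. The model is explicit, with a description of length $\ell^{O(d)}$ that can be built in time $\ell^{O(d)}$.

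For a function $f(k,\omega)=u_k\cdot\omega$, we have

$$Af(k,\omega)=\tfrac14(u_k-O_ku_{k-1})\cdot\omega,\qquad A^*f(k,\omega)=\tfrac14(u_k-O_{k+1}^\top u_{k+1})\cdot\omega.\tag{3}$$

Take the unit vectors $u_k=O_{k+1}^\top\cdots O_{\ell-1}^\top\mathbf1_{y_{\rm out}}$. By (3), $w=2+f$ satisfies $A^*w=2+\psi=r$. The coordinates of $\omega$ are orthonormal, so $\|w\|^2=5/2$. The model therefore lies in $\mathcal B(0,1)$ for all bounded outcomes.

**The outcomes.** Put $\mu^*(k,\omega)=\phi_k\cdot\omega/\ell$. Let $\mu_1$ be $\mu^*$ clipped to $[-1,1]$, let $Y(1)\in\{-1,1\}$ have mean $\mu_1$, and let $Y(2)=0$.

The Reed–Muller code of order $d$ has dual distance $2^{d+1}$ (MacWilliams and Sloane, 1977, Chapter 13). Any $2^d$ coordinates of $\omega$ are therefore independent uniform signs. Khintchine's inequality gives, under the uniform law,

$$\mathbb E|\mu_1-\mu^*|\le\mathbb E|\mu^*|^{2^d}=O_d(\ell^{-2^d}).$$

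Since $\mu_1$ is odd in $\omega$,

$$\tau^\pi=\tfrac12\mathbb E_{\rm unif}[\psi\mu_1]=\frac{\phi_{\ell-1}(y_{\rm out})}{8\ell^2}+O_d(\ell^{-2^d}).$$

On the other hand, (3) gives

$$A\mu^*(k,\omega)=1\{k=0\}\,\omega(y_{\rm in})/(4\ell),$$

which is easy to compute. Drawing treated outcomes with this conditional mean simulates each logged unit to within $O_d(\ell^{-2^d})$ in total variation.

**The reduction.** Run the supposed algorithm on the simulated data with $\epsilon=1/(100\ell^2)$. Its running time, and hence its sample size, is $O_d(\ell^{cd})$ for some $c$ independent of $d$. Choose $d$ with $2^d>cd+2$. The simulated and true samples are then within $o(1)$ in total variation, and the error term in $\tau^\pi$ is $o(\epsilon)$. Comparing the output with $1/(16\ell^2)$ decides the instance in polynomial time, with probability at least $3/4-o(1)$. Hence $\mathsf{BQP}\subseteq\mathsf{BPP}$, and the reverse inclusion always holds. ∎
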